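\documentclass[reprint,aps,prl,onecolumn]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mix}{t_{\mathrm{mix}}}
\newcommand{\rel}{t_{\mathrm{rel}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\symdif}{\triangle}

\begin{document}

\title{The worm algorithm for the Ising model can require nearly cubic time to mix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At every fixed positive finite temperature, we construct planar graphs with $n$ vertices and polylogarithmic maximum degree on which the
worm algorithm for the zero-field ferromagnetic Ising model needs $n^{3-o(1)}$ steps to mix from a worst-case initial state. For graphs of
polylogarithmic degree the exponent $3$ is optimal. If large degrees are allowed, there are planar graphs on which the same lower bound
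holds from the empty configuration.
\end{abstract}
\maketitle

A Markov-chain Monte Carlo simulation is only reliable once it has lost the memory of its initial state. When this is known to happen in
polynomial time, the degree of the polynomial decides whether the guarantee is of practical use.

The \emph{worm} algorithm of Prokofiev and Svistunov (PS)~\cite{PS01} samples the high-temperature graphs of the Ising model by moving a
pair of defects, and performs very well in numerical tests~\cite{DGS07}. Collevecchio, Garoni, Hyndman and Tokarev~\cite{CGHT14} proved that
it mixes in polynomial time on every connected graph. For a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, their bound at
fixed temperature is $O(\Delta n^6m^2)$, which they later reduced to $O(\Delta n^4m^2)$~\cite{CGHT16}. Their argument has since been adapted
to decoding~\cite{TBP26}, and the worm was used by Guo and Jerrum~\cite{GJ18} to prove rapid mixing of the single-bond dynamics for the
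Ising random-cluster model. Feng, Guo and Zhang~\cite{FGZ26} have recently shown that the latter chain mixes in $O(nm\log m)$ steps, which
is nearly quadratic on sparse graphs.

Much less is known about how slow the PS algorithm can be. The lower bounds that we are aware of are of Li-Sokal
type~\cite{DGS07,CGHT14,EGDNGD18}, and concern the relaxation time; at the critical point in three dimensions they give about $n^{1.06}$. A
defect needs $n^2$ steps to diffuse along a path of length $n$, so one might guess that nothing much worse happens on sparse graphs.

In this Letter, we show that this guess is wrong. At each fixed temperature there are planar graphs of polylogarithmic degree on which the
mixing time is $n^{3-o(1)}$. A short complementary upper bound shows that, for such degrees, the exponent $8$ in~\cite{CGHT14} can be
lowered to $3$ and no further. By allowing large degrees, we also obtain the lower bound from the empty configuration, which is the
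customary starting point of a simulation.

The obstruction is not a bottleneck. We use the free energy of the initial state to drive a pump, which holds the two defects apart until
that free energy has been spent. The underlying picture is borrowed from Brownian ratchets~\cite{Reimann02} and from the diode cascades of
voltage multipliers.

We first fix notation, following~\cite{CGHT14}. Let $G=(V,E)$ be a finite connected simple graph, and let $x=\tanh\beta\in(0,1)$. The edges
of a set $A\subseteq E$ are called occupied, and $\partial A$ denotes the set of its odd vertices, or \emph{defects}. Write $\C_S$ for the
family of all $A$ with $\partial A=S$, write $\C_k$ for those with $k$ defects, and let $\lambda$ be the measure with $\lambda(A)=x^{|A|}$.
The high-temperature expansion gives
\begin{equation}
  \frac{\lambda(\C_S)}{\lambda(\C_0)}=\Big\langle\prod_{v\in S}\sigma_v\Big\rangle\le1.
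  \label{HT}
\end{equation}
The state space is $\C_0\cup\C_2$. The stationary distribution is $\pi(A)=nx^{|A|}/Z$ on $\C_0$ and $\pi(A)=2x^{|A|}/Z$ on $\C_2$, where
$Z=\lambda(\C_0)\sum_{u,v}\langle\sigma_u\sigma_v\rangle$.

In one step from $A$, a vertex $u$ is drawn uniformly from $\partial A$, or from $V$ if $A\in\C_0$, and a neighbour $v$ of $u$ is drawn
uniformly. The edge $uv$ is flipped with probability $\frac12\min(1,x^{\pm}d(u)/d(v))$ if both $A$ and $A\symdif uv$ lie in $\C_2$, and with
probability $\frac12\min(1,x^\pm)$ otherwise. Here $d$ is the degree in $G$, and $x^\pm$ is $x$ for a vacant edge and $1/x$ for an occupied
one. The transition matrix $P$ is lazy and reversible, and for any two states with $A\symdif A'=uv$ we have
\begin{equation}
  Z\pi(A)P(A,A')\ge\frac{x^{|A\cup A'|}}{2\max(d(u),d(v))}.
  \label{conductance}
\end{equation}
The mixing time $\mix(\delta)$ is the least $t$ for which $\|P^t(A,\cdot)-\pi\|_\TV\le\delta$ for all $A$. The relaxation time $\rel$ is the
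inverse spectral gap.

Our main result is the following.
\begin{theorem}\label{main}
  Fix $x\in(0,1)$. There is a constant $C=C(x)$ such that for every sufficiently large $n$ there exist a connected planar graph $G$ on $n$
  vertices, a state $A_0\in\C_0$, and an integer $T\ge n^{3-C/\log\log n}$, for which
  $$
  \|P^T(A_0,\cdot)-\pi\|_\TV=1-o(1)\qquad\text{as }n\to\infty.
  $$
  With probability $1-o(1)$, the chain started at $A_0$ spends at most $n^{C/\log\log n}$ of its first $T$ steps in $\C_0$. Either one of
  the following conditions can be imposed in addition:
  \begin{itemize}
  \item[(a)] $G$ has maximum degree at most $(\log n)^{60}$;
  \item[(b)] $A_0=\emptyset$.
  \end{itemize}
\end{theorem}
\noindent That case (a) is sharp follows from a refinement of the path argument of~\cite{CGHT14}.
\begin{proposition}\label{upper}
  For every connected graph with $n\ge2$ vertices and every $x\in(0,1)$,
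  $$
  \rel\le38\Delta n^2,\qquad \mix(\delta)\le\big\lceil38\Delta n^2\big(m\log(2/x)+\log(n/\delta)\big)\big\rceil.
  $$
\end{proposition}
\noindent Hence, for fixed $x,\delta\in(0,1)$, the largest value of $\mix(\delta)$ among connected $n$-vertex graphs with
$\Delta\le(\log n)^{60}$ is $n^{3+o(1)}$. The relaxation time of such graphs is at most $n^{2+o(1)}$, so the lower bound cannot be obtained
from the spectral gap.

We now prove Theorem~\ref{main}, treating (a) and (b) together. Let $F$ be the largest integer with $(4F/x^2)^F\le n$. Then
$F\sim\log n/\log\log n$ and $n=F^Fe^{O(F)}$. Set
$$
K=F^2,\qquad w=F^6,\qquad Q=F^{15},\qquad d_*=F^{60}.
$$
All constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $x$, and $F$ is always assumed large.

Let the steps of the algorithm occur at the times of a Poisson process of rate $4d_*$. A defect at $u$ then moves to a neighbour $v$,
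flipping $uv$, at rate
\begin{equation}
  d_*\min\big(1/d(u),\,x^\pm/d(v)\big),
  \label{rate}
\end{equation}
provided that $v$ is not the other defect, or that $d(u)=d(v)$. Most of the proof concerns a single defect moving by this rule in a subgraph
$H$, the \emph{trap}, while the other defect is elsewhere. Unless stated otherwise, each vertex used in building $H$ receives enough pendant
leaves to bring its degree in $G$ to $d_*$. Between two such vertices, \eqref{rate} equals $1$ for an occupied edge and $x$ for a vacant one.
A visit to a leaf does not alter the configuration, and we stop the clock during these visits. Stopping the clock is harmless, since we seek
a lower bound on the time spent in $H$.

The trap is assembled from \emph{gadgets}. A gadget is a connected subgraph which meets the rest of the graph only at two terminals, its
input and its output. Suppose the defect is not at an interior vertex. Then the occupied edges of the gadget either have no odd vertex, or
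are odd precisely at the two terminals, and we say that its status is \emph{off} or \emph{on} accordingly. In this situation, each part of a
series connection has the status of the whole.

A \emph{crossing} is an excursion from one terminal into the gadget which reaches the other terminal before returning. Crossings change the
status, and other excursions do not. The \emph{forward rate} is the rate at which a defect at the input begins a crossing, and the
\emph{backward rate} is the same quantity at the output. These rates depend on the configuration inside the gadget. Our bounds on them will
hold for every configuration that can occur.

By the Markov property, the expected number of crossings begun from a terminal is the expected integral of the corresponding rate over the
time spent there. The same holds if we count only crossings begun in a specified set of states. Suppose next that the edges at a vertex $v$
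are divided among several gadgets having $v$ as a terminal. A \emph{stay} at $v$ lasts from a crossing into $v$ until the next crossing out
of $v$, and the statuses of these gadgets are constant during it. If two of them have outgoing rates at most $q_1$ and at least $q_2$
respectively, then integrating the rates over the stay gives
\begin{equation}
  \mathbb{P}(\text{the stay ends through the first})\le\frac{q_1}{q_2}\,\mathbb{P}(\text{the stay ends through the second}).
  \label{race}
\end{equation}

The simplest gadget is a \emph{string}, namely a path of $s$ edges. By the gambler's ruin formula, its rate in either direction is
$(1-x)/(1-x^s)\asymp1$ when it is on, and $x^s$ times this when it is off. We stop the clock inside strings too, so that each acts as a
single edge with these rates.

Next, for each integer $1\le M\le F^{2F}$, we need a \emph{wire of resistance $M$}. This is a gadget with at most $MF^{O(1)}$ edges whose two
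rates are $\asymp1/M$, whatever its status. Only here do the two cases differ. In case (b) we take a path of two edges, and add leaves to its
middle vertex until its degree is $Md_*$. By~\eqref{rate}, every move along this path has rate $\asymp1/M$, as required.

In case (a), a \emph{cell} consists of $w$ strings of length two in parallel, and the wire consists of $L=wM$ cells in series. A string of a
cell has rate $\alpha_1=1/(1+x)$ when on, and $\alpha_0=x^2/(1+x)$ when off. Let $j$ be the number that are on. As a function of the total
time spent at the two terminals of the cell, $j$ is a birth-and-death chain with rates
$$
q(j,j-1)=j\alpha_1,\qquad q(j,j+1)=(w-j)\alpha_0.
$$
Its stationary law is binomial, with parameters $w$ and $p=x^2/(1+x^2)$.

To control the memory of the cells we construct a martingale. Let $f_0,f_1$ solve $f_k'=-\alpha_k(f_0+f_1)$ with $f_k(0)=1$. Since
$f_0+f_1=2e^{-(\alpha_0+\alpha_1)t}$, we have $1-2t\le f_k(t)\le1-ct$ on $[0,1/4]$, for some $c>0$. Put
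$$
\phi_j=f_1^{\,j}f_0^{\,w-j},\qquad \psi(j)=\int_0^{1/4}\phi_j(t)\,dt.
$$
On this interval $e^{-4wt}\le\phi_j\le e^{-cwt}$ and $|\phi_{j+1}-\phi_j|\le4t\phi_j$. Therefore
\begin{equation}
  \psi(j)\asymp w^{-1},\qquad|\psi(j+1)-\psi(j)|\lesssim w^{-2}.
  \label{psi}
\end{equation}
Moreover $\phi_j'=-\sum_{j'}q(j,j')(\phi_j+\phi_{j'})$, and integration yields
\begin{equation}
  \sum_{j'=j\pm1}q(j,j')\big(\psi(j)+\psi(j')\big)=1-O(e^{-cw/4}).
  \label{poisson}
\end{equation}

Fix an even integer $j_0$ with $|j_0-pw|\le1$, and call $\{j:|j-j_0|\le F^4\}$ the window. We now make the first of two modifications to the
dynamics. Both will be shown to have negligible effect.
\begin{itemize}
\item[(M1)] Crossings of a cell which would take $j$ out of the window are suppressed. The remaining rates of the cell are multiplied by a
  factor, depending on $j$, which makes the left side of~\eqref{poisson} exactly $1$.
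\end{itemize}
Away from the two ends of the window, this factor is $1+O(e^{-cw/4})$.

\begin{lemma}\label{wire}
  Under \textup{(M1)}, if every cell lies in the window, both rates of the wire are $\asymp1/M$.
\end{lemma}
\begin{proof}
  Let $v_0,\dots,v_L$ be the successive terminals, and let $j_i$ be the count in the cell between $v_{i-1}$ and $v_i$. Take
  $1\le r<r'\le\min(2r,L)$, and start the defect at $v_r$. When it is at $v_k$, define
  $$
  \Psi=\sum_{i\le k}\psi(j_i)-\sum_{k<i\le r'}\psi(j_i).
  $$
  For $0<k<r'$, cell $k$ contributes $-1$ to the drift of $\Psi$, and cell $k+1$ contributes $+1$. So $\Psi$ is a martingale until $v_0$ or
  $v_{r'}$ is hit. By~\eqref{psi}, $\Psi/\psi(j_0)=2k-r'+O(r'F^{-2})$. Optional stopping shows that $v_{r'}$ is hit first with probability
  $(r/r')(1+O(F^{-2}))$, uniformly in the configuration.

  We apply this along $O(\log L)=O(F\log F)$ successive doublings. It follows that a defect at $v_1$ reaches $v_L$ before $v_0$ with
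  probability $(1+o(1))/L$. The first cell is crossed at rate $\asymp w$, by~\eqref{psi} and (M1), so the forward rate is $\asymp w/L=1/M$.
  The backward rate is treated symmetrically.
\end{proof}

For $1\le r<M$, the \emph{valve} $V(r,M)$ is a string of length $s=\lceil\log(M/r)/\log(1/x)\rceil$, followed by a wire of resistance $M$.
The string has rate $\asymp1$ when on, and $\asymp r/M$ when off. A forward crossing of the string changes its status before the defect
reaches the wire. Applying~\eqref{race} at their common terminal, we find that the rates of the valve are, up to constants,
\begin{equation}
  \text{forward when on: }\frac1r,\qquad\text{forward when off: }\frac r{M^2},\qquad\text{backward: }\frac1M.
  \label{valve}
\end{equation}

We now define gadgets $D_{-2},D_{-1},\dots,D_F$, called \emph{diodes}, which are much easier to cross forwards than backwards. Set
$$
\rho_i=F^{i+1},\qquad b_i=F^{-20-3\max(i,0)}.
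$$
For $i\le0$, the diode $D_i$ is a \emph{battery}. It consists of $F^{45}/\rho_i$ copies of $V(F^{23},F^{45})$ in parallel, all reversed, so
that the input of the battery is the output of each valve. By~\eqref{valve}, its forward rate is $\asymp1/\rho_i$. As long as fewer than
$F^2$ of its valves are on, its backward rate is
$$
\lesssim F^2F^{-23}+F^{46}F^{-67}=2F^{-21}.
$$
A battery will start with all its valves off, and runs down as they are switched on. The second modification prevents this.
\begin{itemize}
\item[(M2)] When a crossing of a battery leaves $F^2$ of its valves on, the battery is reset to a fixed configuration of the same status, in
  which at most one valve is on and every cell lies in the window.
\end{itemize}

For $0\le i<F$, we build $D_{i+1}$ from $2F$ copies of $D_i$. Write $\rho=F^i$ and $R=Q\rho$, and call $F$ copies of $D_i$ in parallel a
\emph{bank}. We use three kinds of valve, whose rates follow from~\eqref{valve}:
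$$
\begin{array}{l|ccc}
 &\text{forward, on}&\text{forward, off}&\text{backward}\\\hline
 V_1=V(\rho,K^2\rho)&1/\rho&1/(K^4\rho)&1/(K^2\rho)\\
 V_2=V(R/K^2,R/K)&K^2/R&1/R&K/R\\
 V_3=V(K^2\rho,KR)&1/(K^2\rho)&\rho/R^2&1/(KR)
\end{array}
$$
The diode $D_{i+1}$ has input $a$ and output $u$, and is the union of
\begin{align*}
  \text{the \emph{intake}:}&\qquad a\xrightarrow{\ \text{wire of resistance }K\rho\ }a'\xrightarrow{\ \text{bank}\ }g,\\
  \text{the \emph{pump}:}&\qquad g\xrightarrow{\ V_1\ }y\xrightarrow{\ \text{bank}\ }z\xrightarrow{\ V_2\ }u,\\
  \text{$K^2$ parallel \emph{bypasses}:}&\qquad g\xrightarrow{\ V_3\ }u.
\end{align*}

The following informal description explains the design. Start at $g$ with the pump and bypasses off. The bank drives the defect through the
pump, switching it on. With probability bounded below, the defect then returns to $g$ through one of the many bypasses, and switches that on
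too. It next crosses the pump a second time, switching it off. The only branch left on is now the bypass, and the defect must spend time of
order $KR$ at $u$ to undo it. The whole cycle exposes the bank for a time of order only $R$ at $z$. This gain of a factor $K$ is compounded
from level to level.

Initially all edges are vacant, except that in case (a) each cell has $j_0$ strings on. Since $j_0$ is even, every wire and valve is then
off. The next two lemmas concern the modified dynamics, in any state reachable from this initial configuration.

\begin{lemma}\label{diode}
  There is a constant $c_0>0$ such that, for $-2\le i\le F$, the diode $D_i$ has forward rate at least $c_0/\rho_i$ and backward rate at
  most $b_i$. For $0\le i<F$, the rates of the pump in $D_{i+1}$ satisfy
  \begin{equation}
    \text{forward when on}\asymp\frac1\rho,\qquad\text{forward when off}\asymp\frac1{K^4\rho},\qquad\text{backward}\lesssim\frac1{KR}.
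    \label{pump}
  \end{equation}
\end{lemma}
\begin{proof}
  Choose $c_0$ so that the forward bound holds for the batteries, and so that a wire of resistance $M$ has rates at least $2c_0/M$. The
  backward bound for batteries was shown above. Suppose the claim holds for some $i\ge0$. Rates add in parallel, so a bank has forward rate
  at least $c_0/\rho$ and backward rate at most
  \begin{equation}
    Fb_i\le\frac1{K^2R}.
    \label{bank}
  \end{equation}
  By~\eqref{race} and the table, a stay at $y$ ends at $g$ with probability $O(K^{-2})$, and a stay at $z$ ends at $y$ with probability
  $O(K^{-2})$. The forward rate of the pump is thus comparable to that of $V_1$, and its backward rate is $\lesssim(K/R)K^{-2}$. This
  proves~\eqref{pump}.

  Likewise, a stay at $a'$ ends at $a$ with probability $O(1/K)$. From $g$, the defect reaches $a'$ before $u$ with probability
  $\lesssim K^4\rho Fb_i\le K^2/Q$. Once it has crossed the wire from $a$, it therefore reaches $u$ before $a$ with probability at least
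  $1/2$. So the forward rate of $D_{i+1}$ is at least $c_0/(K\rho)=c_0/\rho_{i+1}$.

  Finally, crossings from $u$ to $g$ have total rate $\lesssim K/R$. The backward rate of $D_{i+1}$ is consequently
  $\lesssim(K/R)K^4\rho Fb_i=F^{-4}b_i$, which is at most $b_{i+1}$ for large $F$. None of the constants depends on $i$.
\end{proof}

We come to the central estimate. Fix a time horizon $T$ and any starting state. Let $\ell(v)$ be the expected time spent at $v$ during
$[0,T]$. For a copy $D$ of $D_i$, define its \emph{load} to be
$$
W(D)=\frac{\ell(\text{input})}{\rho_i}+\frac{\ell(\text{output})}{Q\rho_i}.
$$

\begin{lemma}\label{load}
  There is a constant $C_1\ge1$, independent of $T$, of $i$ and of the starting state, with the following property. If $D$ is a copy of
  $D_{i+1}$ with $i\ge0$, and $D'$ is one of the $2F$ copies of $D_i$ in it, then
  $$
  W(D')\le\frac{C_1}F\big(W(D)+1\big).
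  $$
\end{lemma}
\begin{proof}
  Put $\Lambda=W(D)+1=\ell(a)/(K\rho)+\ell(u)/(KR)+1$. Since $\rho_i=F\rho$, it suffices to show that
  \begin{equation}
    \ell(a'),\,\ell(y)\lesssim\rho\Lambda,\qquad\ell(g),\,\ell(z)\lesssim R\Lambda.
    \label{goal}
  \end{equation}
  Below, a number of crossings always means the expected number begun in $[0,T]$. The numbers of crossings which open and which close stays
  of a given kind differ by at most one, and this error is absorbed by $\Lambda\ge1$.

  We begin at $g$, where the intake, the pump and the bypasses meet. The intake has at most the forward rate of its wire, so it is crossed
  forwards $\lesssim\Lambda$ times. There are $\lesssim K\ell(u)/R\le K^2\Lambda$ crossings from $u$ to $g$. Call a stay at $g$ \emph{idle}
  if the pump and all bypasses are off. A crossing from $u$ opens an idle stay only if exactly one of these branches was on, and that branch
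  is the one crossed. This has rate $\lesssim1/(KR)$, so there are $\lesssim\Lambda$ idle stays in all. Idle stays end at rate
  $\gtrsim1/(K^4\rho)$, and the others at rate $\gtrsim1/(K^2\rho)$. Hence
  \begin{equation}
    \ell(g)\lesssim K^4\rho\,\Lambda+K^2\rho\,K^2\Lambda\lesssim K^4\rho\Lambda.
    \label{g}
  \end{equation}
  As $K^4\le Q$, this gives the bound on $\ell(g)$ in~\eqref{goal}.

  Next let $\ell_1(g)$ and $\ell_1(u)$ be the parts of $\ell(g)$ and $\ell(u)$ during which the pump is on. By~\eqref{pump} and~\eqref{g},
  the number of crossings which switch the pump on is
  $$
  \lesssim\frac{\ell(g)}{K^4\rho}+\frac{\ell(u)}{KR}\lesssim\Lambda.
  $$
  These alternate with the crossings which switch it off, of which there are $\gtrsim\ell_1(g)/\rho$. So $\ell_1(g)\lesssim\rho\Lambda$. The
  total rate of crossings out of $g$ is $\lesssim1/\rho$, and therefore there are $\lesssim\Lambda$ stays at $g$ with the pump on. On the
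  other hand, a defect at $u$ with the pump on opens such stays, through the bypasses, at rate $\gtrsim K/R$. We conclude that
  \begin{equation}
    \ell_1(g)\lesssim\rho\Lambda,\qquad\ell_1(u)\lesssim\frac RK\Lambda.
    \label{on}
  \end{equation}

  We now look inside the pump. When the defect is at $g$ or $u$, both $V_1$ and $V_2$ have the status of the pump. By~\eqref{g}
  and~\eqref{on}, $V_1$ is crossed forwards $\lesssim\Lambda$ times. Let $N$ be the number of backward crossings of the bank from $z$ to $y$.
  Then there are $\lesssim\Lambda+N$ stays at $y$. It follows that $\ell(y)\lesssim\rho(\Lambda+N)$, and that there are $\lesssim\Lambda+N$
  crossings from $y$ to $z$.

  Stays at $z$ end at rate $\gtrsim1/R$, and at rate $\gtrsim K^2/R$ if $V_2$ is on. A crossing from $u$ to $z$ leaves $V_2$ off only if the
  pump was on, and by~\eqref{on} there are $\lesssim\Lambda$ such crossings. The others number $\lesssim K\ell(u)/R\le K^2\Lambda$. Thus
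  $$
  \ell(z)\lesssim R(\Lambda+N)+\frac R{K^2}K^2\Lambda\lesssim R(\Lambda+N).
  $$
  By~\eqref{bank}, $N\le\ell(z)/(K^2R)\lesssim(\Lambda+N)/K^2$, so that $N\le\Lambda$. This gives the bounds on $\ell(y)$ and $\ell(z)$.

  Finally, $a'$ is entered $\lesssim\Lambda$ times from $a$, and at most $\ell(g)/(K^2R)\lesssim\Lambda$ times from $g$. Its stays end at
  rate $\gtrsim1/\rho$, so $\ell(a')\lesssim\rho\Lambda$.
\end{proof}

The trap $H$ consists of $D_{-2},D_{-1},\dots,D_F$ in series, with $D_i$ running from $a_i$ to $a_{i+1}$, together with a complete $F$-ary
tree of height $F$ rooted at $a_{F+1}$. It will be joined to the rest of $G$ by a single edge from $a_{-2}$ to a vertex $o$ of degree $d_*$.
Before leaves are added, all degrees are $O(F^{52})$, so the padding to degree $d_*$ is possible. Counting edges, with leaves included, a
battery has size $F^{O(1)}$ and $|D_{i+1}|\le2F|D_i|+F^{i+O(1)}$. Hence $|H|\le(2F)^FF^{O(1)}$. We set
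\begin{equation}
  T=\big\lceil(x/C_1)^FF^{3F}\big\rceil=n^3e^{-O(F)}.
  \label{T}
\end{equation}

\begin{lemma}\label{trap}
  Under the unmodified dynamics, a single defect which enters $H$ in its initial configuration remains in $H$ for time at least $T$, with
  probability $1-o(1)$.
\end{lemma}
\begin{proof}
  Consider first the modified dynamics, with moves to $o$ forbidden, and with an arbitrary starting state. Each edge of the $F$-ary tree is
  crossed alternately in the two directions, so $x\ell(v)\le\ell(v')+1$ whenever $v'$ is a child of $v$. Each of the $F^F$ vertices at depth
  $F$ therefore has $\ell\ge x^F\ell(a_{F+1})-F$. These times sum to at most $T$, whence
  $$
  \ell(a_{F+1})\le x^{-F}(TF^{-F}+F)\le2C_1^{-F}F^{2F}.
  $$
  Crossings of each diode of the series also alternate in direction. By Lemma~\ref{diode},
  $c_0\ell(a_i)/\rho_i\le1+b_i\ell(a_{i+1})$. Now $b_F\ell(a_{F+1})\le1$ and $2b_i\rho_{i+1}\le c_0$, so downward induction gives
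  \begin{equation}
    \ell(a_i)\le2\rho_i/c_0,\qquad-2\le i\le F.
    \label{series}
  \end{equation}
  The last diode of the series thus has load at most $(F/C_1)^F$, and the others have load $O(1)$.

  Iterating Lemma~\ref{load}, we find that a battery contained in the diode $D_i$ of the series, with $i\ge1$, has load at most
  $(C_1/F)^iW(D_i)+1$. So \emph{every} battery in $H$ has load $O(1)$. The rates of a battery $D_i$ are $O(1/\rho_i)$ forwards and at most
  $F^{-20}\le1/(Q\rho_i)$ backwards. Consequently there is a constant integer $B$ such that, from any state, a given battery is crossed at
  most $B/2$ times on average in time $T$.

  By Markov's inequality, $B$ crossings are completed in time $T$ with probability at most $1/2$. By the strong Markov property, $F^2$ are
  completed with probability at most $2^{-\lfloor F^2/B\rfloor}$. There are $e^{O(F\log F)}$ batteries, and each starts with all valves off.
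  With probability $1-o(1)$, therefore, (M2) is not invoked by time $T$.

  In case (a) we must also remove (M1). Under the unmodified dynamics, the count in each cell follows the birth-and-death chain from $j_0$,
  for a time at most $T$. The binomial law gives mass $\gtrsim w^{-1/2}$ to $j_0$, and by Hoeffding's inequality it gives mass at most
  $2e^{-F^2}$ to the ends of the window. Jump rates are at most $w$. Comparing with the stationary chain, we see that a given cell reaches an
  end of the window with probability $\lesssim w^{1/2}(1+wT)e^{-F^2}$. Until some cell does so, the modified and unmodified rates differ in
  total by $O(d_*e^{-cw/4})$. Both $T$ and the number of cells are $e^{O(F\log F)}$, so the two dynamics can be coupled to agree up to time
  $T$ with probability $1-o(1)$.

  Lastly, restore the move from $a_{-2}$ to $o$. It has rate at most $1$, so by~\eqref{series} the probability that it occurs before time
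  $T$ is at most $2/(c_0F)+o(1)$. Restarting the stopped clocks only delays it.
\end{proof}

We can now define $G$. Join $o$ to $d_*-1$ copies of $H$. For large $F$ this uses at most $(3F)^F\le(3x^2/4)^Fn$ vertices, and at most as
many edges. Arrange the remaining vertices, of which there are at least $n/2$, in a tree $\sT$ of height less than $F$, and join its root to
$o$. We choose $\sT$ so that its root has degree $d_*$ in $G$ and its other vertices have degree at most $d_*$. The graph $G$ is obtained by
series and parallel connections and by gluing at cut vertices, and so it is planar. Let $A_0$ be the union of the initial configurations of
the traps. Then $A_0\in\C_0$. In case (a) the maximum degree is $d_*\le(\log n)^{60}$, and in case (b) we have $A_0=\emptyset$.

Start the algorithm at $A_0$, and let $\tau$ be the first step at which there is a defect outside $\sT$. Before $\tau$, the state is $A_0$
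together with a possibly empty path in $\sT$. View the chain as an electrical network, in which $A$ has weight $Z\pi(A)x^{-|A_0|}$. Then
$A_0$ has weight $n$, and the states available before $\tau$ have total weight at most $n^2$.

For each $v\in\sT$, adding the edges from $v$ to $o$ one at a time gives a route of at most $F$ transitions. These routes meet only at $A_0$.
By~\eqref{conductance}, the effective conductance $\Gamma$ between $A_0$ and the states having a defect outside $\sT$ satisfies
$$
\Gamma\ge\frac n2\cdot\frac{x^F}{2d_*F}.
$$
The expected number of visits to a state before $\tau$ is its weight times its voltage under a unit current, and every voltage is at most
$1/\Gamma$~\cite{LPW09}. So the expected number of visits to $A_0$ is at most $4d_*Fx^{-F}=e^{O(F)}$, and
$\mathbb{E}\tau\le ne^{O(F)}=o(T)$. At each visit to $A_0$, an edge with no endpoint in $\sT$ is flipped with probability at most
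$(3x^2/4)^F$. With probability $1-o(1)$, then, the following all hold: $\tau\le T$; there are $e^{O(F)}$ visits to $\C_0$ before $\tau$; and
at step $\tau$ one defect is at $o$, the other is in $\sT$, and the traps are untouched.

From this point we use continuous time. The defect at $o$ enters an unused trap at total rate at least $(d_*-2)x$. Its other moves, and the
move of the second defect to $o$, have total rate $O(1)$. So it enters an unused trap first, with probability $1-O(1/d_*)$. The same argument
applies to the second defect if it later reaches $o$. While the defects lie in different components of $G-o$, each moves by~\eqref{rate}
independently of the other. By Lemma~\ref{trap}, with probability $1-o(1)$ the defects do not meet during the next $T$ units of time, and the
first remains outside $\sT$. This period contains at least $T$ steps with probability $1-o(1)$.

Thus, with probability $1-o(1)$, the chain makes only $e^{O(F)}$ visits to $\C_0$ in its first $T$ steps, and has a defect outside $\sT$ at
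step $T$. In equilibrium the latter event is rare. Indeed, the edges of $\sT$ are bridges, so $\langle\sigma_u\sigma_v\rangle\ge x^{2F}$ for
$u,v\in\sT$, and~\eqref{HT} gives
$$
\pi(\partial A\not\subseteq\sT)\le\frac{2n(3F)^F}{(n/2)^2x^{2F}}\le8\Big(\frac34\Big)^F.
$$
Together with~\eqref{T} and $F\sim\log n/\log\log n$, this proves Theorem~\ref{main}.

We turn to Proposition~\ref{upper}. We keep the encoding of paths used in~\cite{CGHT14}, and combine it with two devices from recent work.
The first is to treat the components of the disagreement between two independent samples one at a time~\cite{FGZ26,GS26}. The second is to
switch only the open path between two samples, as Chen, Vigoda and Yang do for matchings~\cite{CVY26}.

For a function $f$ on the state space, let $\bar f$ be its mean under $\pi(\,\cdot\mid\C_0)$. Write $Z_0=\lambda(\C_0)$ and
$$
\sD=\sum x^{|A\cup A'|}\big(f(A)-f(A')\big)^2,
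$$
where the sum is over unordered pairs of states differing in one edge. Suppose that a transition $A\to A'$ occurs on a route from $I$ which
flips only edges of $I\symdif J$. Then $\eta=I\symdif J\symdif(A\cup A')$ satisfies
\begin{equation}
  x^{|I|+|J|}=x^{|A\cup A'|}x^{|\eta|}.
  \label{encoding}
\end{equation}

First let $I,J\in\C_0$. Decompose $I\symdif J$ into edge-disjoint oriented cycles $\gamma_1,\dots,\gamma_k$, by a rule depending only on
$I\symdif J$. Flipping a cycle in both $I$ and $J$ preserves $x^{|I|+|J|}$. These flips generate a $k$-dimensional cube, in which $(J,I)$ is
opposite to $(I,J)$. For a real function on a cube, the mean squared difference between opposite vertices is at most the sum, over the $k$
directions, of the mean squared differences along edges~\cite{Enflo69}. Hence
$$
\sum_{I,J}x^{|I|+|J|}\big(f(I)-f(J)\big)^2\le\sum_{I,J}x^{|I|+|J|}\sum_i\big(f(I)-f(I\symdif\gamma_i)\big)^2.
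$$
The algorithm can flip $\gamma_i$ by following its orientation from any of its $|\gamma_i|$ vertices. We apply the Cauchy--Schwarz inequality
to each such route, and average over the starting vertex. This bounds the last square by the sum of the squared increments of $f$ over all
these routes.

Given a directed transition, $\eta$ determines $I\symdif J$ and the cycle being flipped. The defects then determine the starting vertex, and
hence $I$ and $J$. Also $\partial\eta=\partial(A\cup A')$, so by~\eqref{HT} the weights $x^{|\eta|}$ sum to at most $Z_0$.
By~\eqref{encoding}, the right side above is at most $2Z_0\sD$. Equivalently,
\begin{equation}
  \sum_{I\in\C_0}x^{|I|}\big(f(I)-\bar f\big)^2\le\sD.
  \label{closed}
\end{equation}

Now let $I\in\C_2$ and $J\in\C_0$. Choose an oriented simple path $\gamma\subseteq I\symdif J$ joining the defects of $I$, again by a rule
depending only on $I\symdif J$. The map $(I,J)\mapsto(I\symdif\gamma,J\symdif\gamma)$ is a weight-preserving bijection from $\C_2\times\C_0$
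to $\C_0\times\C_2$. So~\eqref{HT} and~\eqref{closed} give
$$
\sum_{I,J}x^{|I|+|J|}\big(f(I\symdif\gamma)-\bar f\big)^2\le\lambda(\C_2)\sD\le\tfrac12n^2Z_0\sD.
$$
Moving one defect along $\gamma$ takes $I$ to $I\symdif\gamma$ in fewer than $n$ transitions. Given a directed transition, there are at most
$2n$ possibilities for $\partial I$, since one defect has not moved. Each possibility fixes $\partial\eta$, and $\eta$ determines $(I,J)$.
Therefore
$$
\sum_{I,J}x^{|I|+|J|}\big(f(I)-f(I\symdif\gamma)\big)^2\le4n^2Z_0\sD.
$$
The last two bounds imply $\sum_{I\in\C_2}x^{|I|}(f(I)-\bar f)^2\le9n^2\sD$. With~\eqref{closed}, we obtain
$Z\operatorname{Var}_\pi f\le19n^2\sD$. By~\eqref{conductance}, the Dirichlet form of $f$ is at least $\sD/(2\Delta Z)$, and so
$\rel\le38\Delta n^2$. The bound on the mixing time follows from the standard inequality
$\mix(\delta)\le\lceil\rel\log(1/(\delta\min_A\pi(A)))\rceil$~\cite{LPW09}, since $\pi(A)\ge x^m/(n2^m)$. This proves
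Proposition~\ref{upper}.

Theorem~\ref{main} has a direct consequence for estimation. The susceptibility equals $\beta/\pi(\C_0)$, and is commonly estimated by
replacing $\pi(\C_0)$ with the fraction of steps spent in $\C_0$. By~\eqref{HT} we always have $\pi(\C_0)\ge1/n$. On the graphs of case (b),
however, a run of $T=n^{3-o(1)}$ steps from the empty configuration spends a fraction at most $n^{-3+o(1)}$ of its steps in $\C_0$, with
probability $1-o(1)$. The resulting estimate is too large by a factor of at least $n^{2-o(1)}$.

We end with two comments. Our graphs are planar, so the single-bond dynamics mixes on them in $O(n^2\log n)$ steps~\cite{FGZ26}. The worm
algorithm can thus be slower than that chain by a factor $n^{1-o(1)}$, on the same graph and at the same temperature.

The construction relies on degrees which grow with $n$, and it says nothing about regular lattices. We do not know whether the exponent $3$
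is attained at bounded degree, or whether conditions (a) and (b) can be met simultaneously.

\end{document}
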